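# Minimal Exploration in Structured Stochastic Bandits: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the theorem of Combes, Magureanu and Proutiere that the OSSB algorithm is asymptotically optimal in structured stochastic bandits. The theorem needs a correction: on a two-armed problem meeting all its assumptions, OSSB as printed has linear regret. We change one line of the algorithm, subtracting $n^{-1/2}$ from every divergence estimated from $n$ samples, and prove the full regret bound with no additional assumption. The proof takes under two pages. Its only concentration inequality is Chernoff's bound for a fixed sample size, and the algorithm is analyzed deterministically. The argument also covers the unchanged algorithm at interior parameters where its exploration rates are continuous.

## 1 Introduction

In a structured bandit problem, samples of one arm carry information about the others. The smallest achievable regret is then governed by a semi-infinite linear program, due to Graves and Lai [5]. The OSSB algorithm of Combes, Magureanu and Proutiere [1] solves an empirical version of this program in each round and explores at the resulting rates. Their main result [1, Theorem 2] asserts that OSSB attains the value of the program, up to a factor that tends to one with its tuning parameters.

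We work in their model. There is a set $\mathcal X$ of $K\ge2$ arms. Arm $x$ produces independent observations with mean $\theta(x)\in M$. These are either Bernoulli, with $M=[0,1]$, or Gaussian of unit variance, with $M=\mathbb R$. The unknown vector $\theta$ belongs to a known closed set $\Theta\subset M^{\mathcal X}$, which [1] takes to be compact.

Playing $x$ earns an unobserved reward $\mu(x,\theta)$, where $\mu(x,\cdot)$ is known and continuous. OSSB evaluates $\mu$ at empirical means, so we take it to be defined on all of $M^{\mathcal X}$. Any continuous extension from $\Theta$ will do. With $\Delta(x,\theta)=\max_y\mu(y,\theta)-\mu(x,\theta)$, an algorithm playing $x(t)$ in round $t$ has regret
$$R(T,\theta)=\mathbb E\sum_{t=1}^T\Delta(x(t),\theta).$$

We obtain three results.

- The printed form of [1, Theorem 2] is false (Proposition 1).
- Its conclusion holds, for every structure it allows, once the empirical divergences are slightly shrunk (Theorem 2). The proof also gives a finite-time bound.
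- The unchanged algorithm satisfies the same asymptotic bound when $\theta$ is interior to $\Theta$ and the rates are continuous at $\theta$ (Proposition 2).

The correction is also what shortens the proof. After shrinking, the evidence against the true parameter is bounded at all times by one random variable $Z$. This variable has an exponential tail and does not depend on the algorithm. OSSB requires evidence $(1+\gamma)\ln t$ to dismiss a confusing parameter in round $t$, so it cannot dismiss the truth in this way after round $e^{Z/(1+\gamma)}$. No concentration inequality for adaptively sampled arms is needed.

Section 2 discusses earlier work and Section 3 gives examples. Section 4 recalls the lower bound. Section 5 states the algorithm and the results, and Section 6 outlines the analysis. All proofs are in the appendices. That of the main theorem is Appendix B, which is independent of the others.

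## 2 Related work

Logarithmic lower bounds go back to Lai and Robbins [7], and to Graves and Lai [5] for general structures. The analysis of OSSB in [1] rests on three tools:

- a deviation inequality for sums of divergences with random sample sizes [9], whose proof uses peeling and a multivariate stochastic ordering;
- a deviation bound along random sets of rounds [2];
- a continuity lemma for the program, based on Berge's maximum theorem.

We replace the first two by a union bound and the third by a direct limiting argument. The three phases of the algorithm and the final count of exploration rounds come from [1]. Bounding a number of bad rounds by the exponential of an empirical divergence, and then integrating a Chernoff bound, is an idea used by Honda and Takemura [6] for unstructured bandits.

Later work mostly analyzes other algorithms. Ok, Proutiere and Tranos [10] extend OSSB to Markov decision processes. They assume an interior parameter and continuous rates, and we borrow these hypotheses for Proposition 2. Van Parys and Golrezaei [13] use duality for convex structures with nonempty interior. Degenne, Shao and Koolen [3] combine online saddle-point solvers with optimism, under a regularity condition on the structure. Dong and Ma [4] use a known horizon, a likelihood ratio test analyzed through Rényi divergences, and a fallback to UCB. Wagenmaker and Foster [14] develop a non-asymptotic theory.

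Several of these works cover richer models or attain the constant exactly, and we do not subsume them. None proves the statement of [1], which is still quoted in recent work [12]. We know of no earlier counterexample to it.

## 3 Examples

**Classical, linear and Lipschitz bandits.** Here $\mu(x,\theta)=\theta(x)$, and $\Theta$ is respectively a cube, a linear subspace and a polyhedron. All three are closed, so they fit the model.

**A square and a point.** There are two Gaussian arms, and
$$\Theta=[-1,1]^2\cup\{(0,3)\},\qquad \mu(1,\lambda)=2,\qquad\mu(2,\lambda)=\lambda(2).\tag{1}$$
Arm 1 is the unique optimal arm on the square, and arm 2 is the unique optimal arm at the isolated point. This will be our counterexample.

## 4 Regret Lower Bound

Let $d(u,v)$ be the Kullback–Leibler divergence between the observation laws with means $u$ and $v$, and put $D(\theta,\lambda,x)=d(\theta(x),\lambda(x))$. In both models, $d$ is jointly lower semicontinuous and $d(u,v)\ge(u-v)^2/2$. If $v$ is interior to $M$, then $d(\cdot,v)$ is finite and continuous. If $v$ is an endpoint, then $d(u,v)=\infty$ for $u\neq v$.

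Write $x^\star(m)$ for the optimal arm under $m\in M^{\mathcal X}$, when it is unique. The parameters under which $a$ is not the unique optimal arm form the closed set
$$A(a)=\{\lambda\in\Theta:\ \mu(a,\lambda)\le\max_{x\ne a}\mu(x,\lambda)\}.$$

**Assumption 1.** The true parameter $\theta$ has a unique optimal arm $x^\star$.

The *confusing* parameters are $\Lambda(\theta)=\{\lambda\in A(x^\star):D(\theta,\lambda,x^\star)=0\}$. Let $C(\theta)$ be the value of the program
$$\begin{aligned}&\underset{\eta\ge0,\ \eta(x^\star)=0}{\text{minimize}}\quad\sum_x\eta(x)\Delta(x,\theta)\\ &\text{subject to}\quad\sum_x\eta(x)D(\theta,\lambda,x)\ge1\quad\text{for all }\lambda\in\Lambda(\theta).\end{aligned}\tag{2}$$

This is the program of [1], with two conventions made explicit. First, $\eta(x^\star)$ affects neither the cost nor the constraints. We set it to zero, since otherwise no solution could be unique. Second, a constraint with an infinite coefficient counts as satisfied. This leaves the value unchanged, because an arbitrarily small increase of $\eta$ meets all such constraints.

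Let $C^\circ(\theta)$ be the value of (2) when we keep only those $\lambda$ with $\Delta(x^\star,\lambda)>0$. An algorithm is *uniformly good* if $R(T,\lambda)=o(T^\alpha)$ for all $\alpha>0$ and $\lambda\in\Theta$.

**Theorem 1** ([5, 1]). *Under Assumption 1, every uniformly good algorithm satisfies* $\liminf_{T\to\infty} R(T,\theta)/\ln T\ge C^\circ(\theta)$.

The definition of $\Lambda(\theta)$ in [1] presupposes that every parameter in $\Theta$ has a unique optimal arm. In that case $C^\circ=C$. We also allow ties at parameters other than $\theta$, and count them as confusing. Equality still holds whenever the strict alternatives are dense in $\Lambda(\theta)$. Appendix A shows that $C^\circ$ is not attainable in general, so ties cannot be left out of the upper bound.

## 5 The OSSB Algorithm

Let $N(x,t)$ be the number of plays of $x$ before round $t$. Let $m(x,t)$ be their empirical mean, taken to be $0$ if there are none. The counter $s(t)$ is the number of non-exploitation rounds up to $t$.

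> **Algorithm 1.** OSSB$(\varepsilon,\gamma)$ [1]
>
> Set $s(0)=0$. In round $t=1,2,\dots$, compute rates $(c_t(x))_{x\in\mathcal X}$, and then:
>
> 1. If $c_t$ is finite and $N(x,t)\ge c_t(x)(1+\gamma)\ln t$ for all $x$, set $s(t)=s(t-1)$ and play $x^\star(m(t))$ (*exploitation*).
> 2. Otherwise set $s(t)=s(t-1)+1$.
>    - If $\min_xN(x,t)\le\varepsilon s(t)$, play a least played arm (*estimation*).
>    - If not, play an arm minimizing $N(x,t)/c_t(x)$ (*exploration*).

In [1], $c_t$ solves (2) with $m(t)$ in place of $\theta$. We call these the *plug-in rates*. The only remaining hypothesis of [1] that we need is the following.

**Assumption 2.** Program (2) has a unique solution $c=(c(x))_{x\in\mathcal X}$.

**Proposition 1.** *In example (1), the assumptions of [1, Theorem 2] hold at every parameter. Yet for all $\varepsilon,\gamma>0$, OSSB with plug-in rates has linear regret at $\theta=(0,3)$. This remains true if the rate of the empirically best arm is given arbitrary uniformly bounded values instead of zero.*

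The argument of [1] asserts that $\theta\in\Lambda(m(t))$ whenever a wrong arm $a$ is exploited. That would require $m(a,t)=\theta(a)$ exactly. To allow for estimation error, define for means $m$ and counts $N$
$$D_{m,N}(\lambda,x)=\Big(d\big(m(x),\lambda(x)\big)-N(x)^{-1/2}\Big)_+,$$
with value $0$ when $N(x)=0$. With $a=x^\star(m)$, let $P(m,N)$ be program (2) written with these coefficients:
$$\begin{aligned}&\underset{\eta\ge0,\ \eta(a)=0}{\text{minimize}}\quad\sum_x\eta(x)\Delta(x,m)\\ &\text{subject to}\quad\sum_x\eta(x)D_{m,N}(\lambda,x)\ge1\quad\text{for all }\lambda\in A(a)\text{ with }D_{m,N}(\lambda,a)=0.\end{aligned}\tag{3}$$

The feasible set is closed and the costs are positive off $a$, so a solution exists whenever (3) is feasible. The *shrunk rates* $c_t$ are any solution of $P(m(t),N(t))$. For either kind of rates, we set $c_t\equiv\infty$ if $m(t)$ has several best arms or the program is infeasible. We let $n/0=\infty$, and break all ties by any measurable rule.

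From now on, write $\Delta(x)=\Delta(x,\theta)$, $S=\sum_x\Delta(x)$ and $\Delta_{\min}=\min_{x\ne x^\star}\Delta(x)$.

**Theorem 2.** *Let $\gamma>0$ and $0<\varepsilon<1/K$. Under Assumptions 1 and 2, OSSB$(\varepsilon,\gamma)$ with shrunk rates satisfies*
$$\limsup_{T\to\infty}\frac{R(T,\theta)}{\ln T}\le C(\theta)F(\varepsilon,\gamma,\theta),\qquad F(\varepsilon,\gamma,\theta)=(1+\gamma)\left(1+\frac{\varepsilon S}{(1-\varepsilon K)\Delta_{\min}}\right).\tag{4}$$
*In particular, $F\to1$ as $\varepsilon,\gamma\to0$.*

The theorem includes parameters on the boundary of $\Theta$, sets $\Theta$ with empty interior, and the case $C(\theta)=0$. At sufficiently regular parameters, shrinking is unnecessary.

**Proposition 2.** *Suppose in addition that $\theta$ lies in the interior of $\Theta$ in $\mathbb R^{\mathcal X}$, and that the plug-in rates computed at $m$ tend to $c$ as $m\to\theta$. Then (4) also holds for OSSB with plug-in rates.*

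## 6 Finite Time Analysis of OSSB

We draw an infinite sequence of observations for each arm in advance, and reveal its $n$-th term at the $n$-th play. This does not change the law of the history [8, Section 4.6]. Let $m_n(x)$ be the mean of the first $n$ terms for arm $x$, and define
$$\xi(x,n)=\big(n\,d(m_n(x),\theta(x))-\sqrt n\big)_+,\qquad Z_x=\sup_{n\ge1}\xi(x,n),\qquad Z=\sum_xZ_x.$$
Let $\tau$ be the supremum of those $n$ for which some $\xi(x,n)$ is positive, with $\tau=0$ if there are none.

The proof has three steps. (i) The first contains all the probability.

**Lemma 1.** *We have $\mathbb E\tau\le26K$, and $\mathbb E\,e^{Z/(1+\gamma)}\le(1+4/\gamma)^K$ for every $\gamma>0$.*

(ii) The second shows that accurate estimates give accurate rates.

**Lemma 2.** *For each $\kappa>0$ there is an integer $n_\kappa\ge1$ with the following property. If $N(x)\ge n_\kappa$ and $D_{m,N}(\theta,x)=0$ for all $x$, then $x^\star(m)=x^\star$, the program $P(m,N)$ is feasible, and each of its solutions satisfies $\eta(x)\le c(x)+\kappa$ for all $x$.*

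(iii) The third counts rounds on a fixed sample path. At most $K\tau+e^{Z/(1+\gamma)}$ rounds exploit a wrong arm, and Lemma 2 applies in all but $2(\tau+n_\kappa)/\varepsilon$ non-exploitation rounds. For all $T\ge1$ and $\kappa>0$, this gives
$$R(T,\theta)\le(1+\gamma)\ln T\sum_x\big(c(x)+\kappa\big)\Big(\Delta(x)+\frac{\varepsilon S}{1-\varepsilon K}\Big)+S\left[\Big(1+\frac4\gamma\Big)^K+\frac{3(n_\kappa+26K)}{\varepsilon(1-\varepsilon K)}\right].\tag{5}$$
The constant $n_\kappa$ plays the role of the modulus of continuity in the finite-time bound of [1].

## 7 Conclusion

OSSB can fail because its confusing parameters must match an empirical mean exactly. Shrinking the divergences removes this defect and reduces the analysis to Chernoff's bound, a limit and a count. The constant $n_\kappa$ is not explicit, and it would be useful to bound it for particular structures.

## References

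[1] R. Combes, S. Magureanu and A. Proutiere. Minimal exploration in structured stochastic bandits. *NIPS*, 2017. arXiv:1711.00400.

[2] R. Combes and A. Proutiere. Unimodal bandits: regret lower bounds and optimal algorithms. *ICML*, 2014.

[3] R. Degenne, H. Shao and W. M. Koolen. Structure adaptive algorithms for stochastic bandits. *ICML*, 2020.

[4] K. Dong and T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. arXiv:2206.02326, 2022.

[5] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 35, 1997.

[6] J. Honda and A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR*, 16, 2015.

[7] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 6, 1985.

[8] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

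[9] S. Magureanu, R. Combes and A. Proutiere. Lipschitz bandits: regret lower bounds and optimal algorithms. *COLT*, 2014.

[10] J. Ok, A. Proutiere and D. Tranos. Exploration in structured reinforcement learning. *NeurIPS*, 2018.

[11] A. Ramdas. Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875, 2026.

[12] W. Réveillard and R. Combes. Multimodal bandits: regret lower bounds and optimal algorithms. arXiv:2510.25811, 2025.

[13] B. Van Parys and N. Golrezaei. Optimal learning for structured bandits. arXiv:2007.07302, 2020.

[14] A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: toward a non-asymptotic theory. arXiv:2304.12466, 2023.

# Appendices

## A Proof of Theorem 1

We include the standard change-of-measure argument [8, Chapter 16]. Fix $\lambda\in\Lambda(\theta)$ with finite divergences and $\Delta(x^\star,\lambda)>0$. Let $E$ be the event that $x^\star$ is played in at least half of the first $T$ rounds. The Bretagnolle–Huber inequality $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ and the chain rule give
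$$\tfrac12\exp\Big(-\sum_{x\ne x^\star}\mathbb E_\theta[N(x,T+1)]\,D(\theta,\lambda,x)\Big)\le\mathbb P_\theta(E^c)+\mathbb P_\lambda(E)\le\frac{2R(T,\theta)}{T\Delta_{\min}}+\frac{2R(T,\lambda)}{T\Delta(x^\star,\lambda)}.$$
The right side is $o(T^{\alpha-1})$ for every $\alpha>0$. Hence every finite limit point of $(\mathbb E_\theta N(x,T+1)/\ln T)_{x\ne x^\star}$ satisfies the constraint indexed by $\lambda$. If $\liminf R(T,\theta)/\ln T$ is finite, it is the cost of such a limit point, and so is at least $C^\circ(\theta)$. ∎

**Remark on ties.** No algorithm satisfies (4) in general with $C^\circ$ in place of $C$, whatever the finite factor $F$. To see this, enumerate the rationals of $[0,1]$ as $(q_k)_{k\ge1}$, and take two Gaussian arms with
$$\Theta=\big([0,1]\times\{0,1\}\big)\cup\{(q_k,1+1/k):k\ge1\},\qquad\mu(1,\lambda)=1,\qquad\mu(2,\lambda)=\lambda(2).$$
This set is compact. At $(u,0)$, the value $C^\circ$ is at least $1/2$ for rational $u$ and zero for irrational $u$.

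An algorithm satisfying the bound would be uniformly good, since its regret vanishes at ties. The sets
$$U_j=\{u\in[0,1]:R(T,(u,0))\le\tfrac14\ln T\text{ for all }T\ge j\}$$
would then cover the irrationals and, by Theorem 1, contain no rational. They are closed, because regret at a fixed horizon is continuous in $u$. This contradicts Baire's theorem. Ramdas [11] uses a category argument for a similar purpose in unstructured bandits.

## B Finite Time Analysis of OSSB

### B.1 Concentration: proof of Lemma 1

For Bernoulli and Gaussian observations, Chernoff's bound states that for fixed $n\ge1$ and $z\ge0$,
$$\mathbb P\big(n\,d(m_n(x),\theta(x))>z\big)\le2e^{-z};$$
see [8, Chapters 5 and 10]. Thus $\mathbb P(\xi(x,n)>z)\le2e^{-\sqrt n-z}$.

Taking $z=0$ gives $\mathbb E\tau\le2K\sum_nne^{-\sqrt n}\le26K$. Here we bounded the sum of the unimodal function $ye^{-\sqrt y}$ by its integral, $12$, plus its maximum, $4e^{-2}$.

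Since $\sum_{n\ge1}e^{-\sqrt n}\le\int_0^\infty e^{-\sqrt y}\,dy=2$, a union bound gives $\mathbb P(Z_x>z)\le4e^{-z}$. With $\beta=1/(1+\gamma)$, it follows that
$$\mathbb E\,e^{\beta Z_x}=1+\int_0^\infty\beta e^{\beta z}\,\mathbb P(Z_x>z)\,dz\le1+\frac{4\beta}{1-\beta}=1+\frac4\gamma.$$
The variables $Z_x$ are independent, so these bounds multiply. ∎

### B.2 Convergence of the rates: proof of Lemma 2

Take any sequence $(m^k,N^k)$ with $\min_xN^k(x)\to\infty$ and $D^k(\theta,\cdot)=0$, where $D^k=D_{m^k,N^k}$. Then $d(m^k(x),\theta(x))\to0$ for all $x$, so $m^k\to\theta$. Hence $\Delta(\cdot,m^k)\to\Delta$, and $x^\star(m^k)=x^\star$ for large $k$. It suffices to show that $P(m^k,N^k)$ is eventually feasible and that any solutions $c^k$ converge to $c$.

**A slight increase of $c$ is eventually feasible.** Fix $\rho>0$ and let $\eta(x)=c(x)+\rho\mathbf 1\{x\ne x^\star\}$. Suppose that for infinitely many $k$ there is $\lambda^k\in A(x^\star)$ with
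$$D^k(\lambda^k,x^\star)=0,\qquad\sum_x\eta(x)D^k(\lambda^k,x)<1.$$
Shrinking changes each divergence by $o(1)$. Therefore all the $d(m^k(x),\lambda^k(x))$ are bounded, and so is $(\lambda^k)$. Let $\lambda\in A(x^\star)$ be a limit point. By lower semicontinuity,
$$D(\theta,\lambda,x^\star)=0,\qquad\sum_x\eta(x)D(\theta,\lambda,x)\le1.$$
So $\lambda$ indexes a constraint of (2) with finite coefficients. Since $c$ satisfies that constraint, $\eta$ satisfies it strictly, which is a contradiction.

Thus $P(m^k,N^k)$ is eventually feasible. Letting $\rho\to0$ gives $\limsup_k\sum_xc^k(x)\Delta(x,m^k)\le C(\theta)$. In particular $(c^k)$ is bounded, and each of its limit points $c'$ has cost at most $C(\theta)$.

**Limit points are feasible.** Let $\lambda\in\Lambda(\theta)$ have finite divergences. If $\lambda(x)=\theta(x)$, then $D^k(\lambda,x)=0$. This applies to $x^\star$, so $\lambda$ indexes a constraint of $P(m^k,N^k)$. If $\lambda(x)\ne\theta(x)$, then $\lambda(x)$ is interior to $M$, so $d(\cdot,\lambda(x))$ is finite and continuous. In both cases $D^k(\lambda,x)\to D(\theta,\lambda,x)$, and the constraint passes to the limit.

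Hence $c'$ solves (2), and $c'=c$ by Assumption 2. ∎

### B.3 Proof of Theorem 2

Fix $\kappa>0$ and a sample path on which $Z$ and $\tau$ are finite. Put
$$n_0=\tau+n_\kappa,\qquad L=(1+\gamma)\ln T,\qquad D_t=D_{m(t),N(t)}.$$
Whenever $N(x,t)\geq1$, we have $N(x,t)D_t(\theta,x)=\xi(x,N(x,t))$. So in every round,
$$\sum_xN(x,t)D_t(\theta,x)\le Z,\qquad\text{and}\qquad D_t(\theta,x)=0\ \text{ unless }\ 1\le N(x,t)\le\tau.\tag{6}$$

**Exploitation Phase.** Suppose round $t$ exploits an arm $a\ne x^\star$, so that $\theta\in A(a)$. If $D_t(\theta,a)>0$, then $1\le N(a,t)\le\tau$. Since $a$ is played, this happens at most $\tau$ times per arm. Otherwise $\theta$ indexes a constraint of (3), with finite coefficients by (6). That constraint and the exploitation test give
$$(1+\gamma)\ln t\le(1+\gamma)\ln t\sum_xc_t(x)D_t(\theta,x)\le\sum_xN(x,t)D_t(\theta,x)\le Z.$$
Altogether, at most $K\tau+e^{Z/(1+\gamma)}$ rounds exploit a wrong arm.

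**Certainty equivalence.** Call a non-exploitation round *early* if $\min_xN(x,t)<n_0$, and *late* otherwise. Each early round increments $s$, so at most $n_0/\varepsilon$ of them have $\varepsilon s(t)<n_0$. Every other early round is an estimation round, and plays an arm with fewer than $n_0$ samples. This happens at most $Kn_0\le n_0/\varepsilon$ times. So there are at most $2n_0/\varepsilon$ early rounds.

**Estimation and Exploration Phase.** Suppose $x$ is played in a late round $t\le T$. By (6) and Lemma 2, $c_t(x)\le c(x)+\kappa$. In an estimation round, $N(x,t)\le\varepsilon s(T)$. In an exploration round, the test has failed and $x$ minimizes $N(\cdot,t)/c_t(\cdot)$, so $N(x,t)<c_t(x)L$. In both cases,
$$1\le N(x,t)\le(c(x)+\kappa)L+\varepsilon s(T).$$
The right side therefore bounds the number of late plays of $x$ up to round $T$. Summing over arms and adding the early rounds gives
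$$s(T)\le\frac{2n_0}\varepsilon+L\sum_x(c(x)+\kappa)+\varepsilon Ks(T),\qquad\text{so}\qquad\varepsilon s(T)\le\frac{2n_0+\varepsilon L\sum_x(c(x)+\kappa)}{1-\varepsilon K}.$$

We now add the three contributions, using $\Delta(x)\le S$ and $K\tau\le n_0/\varepsilon$:
$$\begin{aligned}\sum_{t\le T}\Delta(x(t))&\le S\Big(e^{Z/(1+\gamma)}+\frac{3n_0}\varepsilon\Big)+L\sum_x(c(x)+\kappa)\Delta(x)+S\varepsilon s(T)\\&\le L\sum_x(c(x)+\kappa)\Big(\Delta(x)+\frac{\varepsilon S}{1-\varepsilon K}\Big)+S\Big(e^{Z/(1+\gamma)}+\frac{3n_0}{\varepsilon(1-\varepsilon K)}\Big).\end{aligned}$$
Taking expectations and applying Lemma 1 proves (5). Divide by $\ln T$, let $T\to\infty$, and then let $\kappa\to0$. Since $\sum_xc(x)\Delta(x)=C(\theta)$ and $\sum_xc(x)\le C(\theta)/\Delta_{\min}$, we obtain (4). ∎

## C Plug-in Rates

### C.1 Proof of Proposition 1

In example (1), $\Theta$ is compact, $\mu$ and $D$ are continuous, and optimal arms are unique. Program (2) has one variable and at most one constraint, so its solution is unique. At a point $m$ of the square with $m(1)\ne0$ there is no constraint, and the rate of arm 2 is zero. Since $C((0,0))=4/9$, the example also refutes the continuity of $C$ asserted in [1, Lemma 1].

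Let $\theta=(0,3)$, and let $B$ bound the rate given to the empirically best arm. Choose an integer $t_0\geq2$ such that $(t-2)/2\ge B(1+\gamma)\ln t$ for all $t\ge t_0$. Consider the event
$$E=\{0<|m_n(1)|\le1\text{ for all }n\ge1\}\cap\{|m_n(2)|\le1\text{ for all }n\le t_0\}.$$
For a standard Gaussian variable $G$,
$$\sum_{n\ge1}\mathbb P(|m_n(1)|>1)=\sum_{n\ge1}\mathbb P(G^2>n)<\mathbb E\,G^2=1.$$
So the first event in the intersection has positive probability. The second also does, and the two are independent. Hence $\mathbb P(E)>0$.

Work on $E$. Round 1 exploits arm 1, since $\ln1=0$. Afterwards, as long as $N(2,t)\le t_0$, the vector $m(t)$ lies in the square and $m(1,t)\ne0$. Arm 2 then has rate zero, so it can be played only in estimation, as a least played arm. It follows that $N(2,t)\le N(1,t)+1$, and so $N(1,t)\ge(t-2)/2$.

By induction, $N(2,t)\le t_0$ for all $t$, and every round $t\ge t_0$ exploits arm 1. Since $\Delta(1)=1$, we get $R(T,\theta)\ge\mathbb P(E)(T-t_0)$. ∎

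On $E$ the empirical means never leave $\Theta$. No convention for the rates outside $\Theta$ can therefore prevent this failure.

### C.2 Proof of Proposition 2

The continuity hypothesis gives the conclusion of Lemma 2 for plug-in rates. Early and late rounds are then counted exactly as in B.3. It remains to show that the number of wrong exploitations has finite mean.

Choose $\delta>0$ so that the closed sup-norm ball of radius $\delta$ around $\theta$ lies in $\Theta$ and has $x^\star$ as its unique optimal arm throughout. Suppose round $t$ exploits $a\ne x^\star$, and let $J=\{x:|m(x,t)-\theta(x)|>\delta\}$.

If $a\in J$, then $N(a,t)\le\max(\tau,4\delta^{-4})$ by (6). This accounts for at most $K(1+\tau+4\delta^{-4})$ rounds.

If $a\notin J$, let $\lambda$ equal $\theta$ on $J$ and $m(t)$ off $J$. Then $\lambda$ lies in the ball and $\lambda(a)=m(a,t)$, so $\lambda\in\Lambda(m(t))$. Its constraint has finite coefficients, and the exploitation test gives
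$$(1+\gamma)\ln t\le\sum_{x\in J}u_x,\qquad u_x=N(x,t)\,d(m(x,t),\theta(x)).$$
Put $\alpha=\gamma/(2+2\gamma)$ and $b=1/(2\alpha\delta^2)$. For $x\in J$, we have $\sqrt{N(x,t)}\le\sqrt{2u_x}/\delta\le\alpha u_x+b$. Since $u_x\le Z_x+\sqrt{N(x,t)}$, it follows that $(1-\alpha)u_x\le Z_x+b$.

Summing over $J$ yields $(1+\gamma/2)\ln t\le Z+Kb$. There are at most $e^{(Z+Kb)/(1+\gamma/2)}$ such rounds, and this has finite mean by Lemma 1 applied with $\gamma/2$. ∎
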